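# A $\max\{f,\,p^{3/11+\varepsilon}\}$-approximation algorithm for the partial covering 0–1 integer program

Claude

*Autonomous unpublished manuscript*

**Abstract**

The partial covering 0–1 integer program (PCIP) asks for a cheapest 0–1 vector that satisfies all but at most $p$ of a given list of covering constraints. Takazawa, Mizuno and Kitahara obtained the approximation ratio $\max\{f,p+1\}$, where $f$ bounds the number of variables in a constraint. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm with ratio $\max\{f,p^{3/11+\varepsilon}\}$. The costs and coefficients may be arbitrary nonnegative rationals. In particular, the ratio $f$ is attainable whenever $p\le f^{11/3-\varepsilon}$. If $f$ is a fixed constant, the exponent $3/11$ can be replaced by $1/4$.

**keywords:** Approximation algorithms, Partial covering 0–1 integer program, Primal-dual method, Log-density method.

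## 1 Introduction

Let $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$. For rational data $c_j\ge0$, $u_{ij}\ge0$, $d_i>0$ and an integer $p\ge0$, the partial covering 0–1 integer program is

$$
\text{PCIP}\left|\begin{array}{lll}
\min & \sum_{j\in N}c_jx_j\\
\text{s.t.} & \sum_{j\in N}u_{ij}x_j+d_it_i\ge d_i, & \forall i\in M,\\
& \sum_{i\in M}t_i\le p,\\
& x\in\{0,1\}^N,\quad t\in\{0,1\}^M.
\end{array}\right. \tag{1}
$$

We write $f=\max_{i\in M}|\{j\in N\mid u_{ij}>0\}|$. An algorithm has approximation ratio $\alpha$ if it finds, in polynomial time, a feasible solution that costs at most $\alpha$ times the optimum.

Table 1 lists guarantees for PCIP and its principal special cases.

Table 1: Approximation ratios for PCIP and its special cases

| Problem | Restrictions in PCIP | Approximation ratios |
|---|---|---|
| PCIP | none | $\max\{f,p+1\}$ [15]; $\max\{f,p^{3/11+\varepsilon}\}$ (this paper) |
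| Covering 0–1 integer program (CIP) | $p=0$ | $f$ [5]; $O(\log m)$ [10] |
| Partial set multi-cover (PSMCP) | $u_{ij}\in\{0,1\}$, $d_i$ integer | $O(\sqrt m\log m)$ [14] |
| Partial set cover (PSCP) | $u_{ij}\in\{0,1\}$, $d_i=1$ | $f$ [1, 7] |
| Minimum $k$-union | $u_{ij}\in\{0,1\}$, $d_i=\sum_j u_{ij}$, $c_j=1$ | $O(m^{1/4+\varepsilon})$ [6] |

Both CIP and PSCP admit the ratio $f$. Under the Unique Games Conjecture, no smaller constant is possible for fixed $f\ge2$, even for set cover [9]. Ran, Shi and Zhang [13] asked whether PSMCP also admits the ratio $f$. The algorithm of Takazawa, Mizuno and Kitahara [15] attains it for all of PCIP when $p\le f-1$. To our knowledge, theirs is the best published guarantee for general PCIP in terms of $f$ and $p$.

Later work has concentrated on 0–1 coefficients. Ran, Shi, Tang and Zhang [12] gave a primal-dual algorithm for PSMCP whose ratio has a square-root dependence on $m$. They also derived an almost polynomial lower bound under the Exponential Time Hypothesis, by a reduction from densest $k$-subgraph. Ran, Zhang, Tang and Du [14] obtained the ratio $O(\sqrt m\log m)$ for arbitrary requirements.

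For minimum $k$-union, Chlamtáč, Dinitz and Makarychev [6] obtained the ratio $O(m^{1/4+\varepsilon})$. They showed that this exponent is optimal under their Hypergraph Dense versus Random conjecture, which concerns instances with constant $f$. Under that conjecture, PCIP therefore has no ratio $\max\{f,p^{1/4-\varepsilon}\}$.

**Contribution**

For every fixed $\varepsilon>0$ we give a deterministic algorithm for PCIP with ratio

$$\alpha=\max\{f,\;p^{3/11+\varepsilon}\}. \tag{2}$$

The bound has no hidden factor, and it does not depend on $m$, $n$ or the sizes of the coefficients. The range in which the ratio $f$ is attained grows from $p\le f-1$ to $p\le f^{11/3-\varepsilon}$. For PSMCP, (2) also improves on [14] whenever $f\le\sqrt m$.

We obtain a smaller exponent for sparser rows. For $0<\varphi\le1/3$, put

$$\theta(\varphi)=\frac{1-7\varphi+\sqrt{1+18\varphi+49\varphi^2}}{8}. \tag{3}$$

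If $f\le p^\varphi$ for a fixed $\varphi\le3/11$, our ratio is $p^{\theta(\varphi)+\varepsilon}$. Here $\theta(3/11)=3/11$, and $\theta(\varphi)\to1/4$ as $\varphi\to0$. Thus for every fixed $f$ we reach the exponent $1/4$ of the conditional lower bound, up to $\varepsilon$.

The algorithm has two stages. The first is the primal-dual procedure of [15], which builds on [4, 5]. We stop it when at most $2p$ constraints remain, and show that the two stages can be combined without adding their ratios.

The second stage follows the log-density method of Bhaskara et al. [2] and of [6]. Our thinning and expansion steps correspond to their hair and backbone steps. We also use the knapsack-cover inequalities of Carr et al. [5], their rounding as in [10], pessimistic estimators [11], and multiplicative updates from online covering [3, 8]. To these we add an exchange inequality for arbitrary coefficients (Lemma 8) and a step that thins whole groups of rows at once.

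**Assumption and Notation**

The input to the main algorithm is assumed to be feasible, with $p\le m$ and, as in [15], $f\ge2$.

For a nonnegative vector $a$, let $a(X)=\sum_{j\in X}a_j$, and let $|a|$ be the sum of all its entries. Row $i$ of a matrix $v$ is $v_i$. A set $X\subseteq N$ of columns *covers* row $i$ if $u_i(X)\ge d_i$, and *misses* it otherwise. It is *feasible* if it misses at most $p$ rows. The optimal value is $OPT$.

The *residual instance* after choosing $A\subseteq N$ has the columns $N\setminus A$, the rows missed by $A$, the demands $d_i-u_i(A)$, and the same $p$.

A *price vector* for row $i$ is a vector $\pi\ge0$ such that $\pi(X)\ge1$ for every $X$ that covers $i$. If $A$ misses $i$, define $q_i^A\in[0,1]^N$ by

$$q_{ij}^A=\min\Big\{1,\frac{u_{ij}}{d_i-u_i(A)}\Big\}\quad(j\notin A),\qquad q_{ij}^A=0\quad(j\in A).$$

Any cover $X$ of $i$ has $u_i(X\setminus A)\ge d_i-u_i(A)$, so $q_i^A$ is a price vector. This is the knapsack-cover inequality. In the other direction,

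$$X\supseteq A\text{ and }X\text{ misses }i\quad\Longrightarrow\quad q_i^A(X)<1. \tag{4}$$

## 2 Main algorithm

The main algorithm calls a subalgorithm designed for instances with few rows. We proceed in three steps.

1. We state the guarantee of the subalgorithm (Lemma 1), which is proved in Section 3.
2. We reduce a general instance to one with at most $2p$ rows (Lemma 2).
3. We choose the parameters and prove the approximation ratios (Theorem 1).

**Lemma 1.** *Fix $0<\varphi\le1/3$ and $\varepsilon>0$. There is a constant $P_0$ with the following property. Given an integer $P\ge P_0$ and a feasible instance with $m\le P$ and $f\le P^\varphi$, the subalgorithm returns a feasible set of cost at most $P^{\theta(\varphi)+\varepsilon}\,OPT$. It is deterministic, and its running time is polynomial in $P$ and the input length.*

We record two facts about $\theta(\varphi)$. It is the unique positive root of

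$$\Psi(t)=4t^2+(7\varphi-1)t-2\varphi.$$

We have $\Psi(\varphi)=\varphi(11\varphi-3)$. At $t=1/4+\varphi/20\le4/15$ we have $\Psi(t)=\varphi(36t/5-2)<0$. Hence

$$\theta(\varphi)<\varphi\iff\varphi>\tfrac3{11},\qquad\qquad\theta(\varphi)>\tfrac14+\tfrac{\varphi}{20}. \tag{5}$$

**The main algorithm**

**Input:** An instance of PCIP and an integer $P\ge\max\{2p,P_0\}$ with $f\le P^\varphi$.

**Step 0:** Set $S=\emptyset$, and set $\lambda_i=0\in\mathbb R^N$ for every row $i$.

**Step 1:** Let $U$ be the set of rows missed by $S$. If $|U|\le2p$, go to Step 2. Otherwise add $\delta q_i^S$ to $\lambda_i$ for all $i\in U$, where $\delta\ge0$ is as large as possible subject to $\sum_{i\in M}\lambda_i\le c$. Add to $S$ a column $j\notin S$ with $\sum_i\lambda_{ij}=c_j$, and repeat Step 1.

**Step 2:** Let $M'$ be the set $U$ of the last iteration that added a column, or $M'=M$ if no column was added. Put $c'=c-\sum_{i\notin M'}\lambda_i$. Apply the subalgorithm to the residual instance after choosing $S$, with the costs $c'$. If it returns $Y$, output $S\cup Y$.

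In Step 1, feasibility implies that some row of $U$ can be covered. So $\delta$ is finite and the required column exists. The costs $c'$ are nonnegative, and the instance in Step 2 has at most $2p$ rows.

**Lemma 2.** *If $Y$ is a $\rho$-approximate solution of the instance in Step 2, then $S\cup Y$ is feasible and*

$$c(S\cup Y)\le\max\{f,\,2\rho+8\}\,OPT.$$

*Proof.* Feasibility is immediate, and so is the bound when $S=\emptyset$. Suppose $S\ne\emptyset$, so that $|M'|>2p$. Let $z$ be the sum of all increments $\delta$, and let $y_i$ be the sum of those applied to row $i$. Then $y_i\le z$, with equality for $i\in M'$. Moreover $|\lambda_i|\le fy_i$, and $\lambda_i(X)\ge y_i$ whenever $X$ covers $i$.

Let $T$ be an optimal set, and let $r\le p$ be the number of rows outside $M'$ that it misses. Then

$$c(T)-c'(T)\ge\sum_{i\notin M'}y_i-rz. \tag{6}$$

The set $T$ covers at least $|M'|-p+r$ rows of $M'$, and $c'\ge\sum_{i\in M'}\lambda_i$. Therefore

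$$c'(T)\ge(|M'|-p+r)z\ge\max\{2r,\,|M'|/2\}\,z. \tag{7}$$

Without its last column, $S$ misses every row of $M'$. By (4), $\lambda_i(S)\le2z$ for $i\in M'$. Every column of $S$ stays tight after it is added, so

$$c'(S)=\sum_{i\in M'}\lambda_i(S)\le2|M'|z\le4c'(T).$$

Since $T\setminus S$ is feasible for the residual instance, $c'(Y)\le\rho\,c'(T)$. Using (6) and (7), we obtain

$$
\begin{aligned}
c(S\cup Y)&\le f\sum_{i\notin M'}y_i+c'(S)+c'(Y)\\
&\le f\big(c(T)-c'(T)\big)+\big(f/2+4+\rho\big)c'(T).
\end{aligned}
$$

Finally, $0\le c'(T)\le c(T)$, and $f/2+4+\rho$ is the average of $f$ and $2\rho+8$. □

**Theorem 1.** *Fix $\varepsilon>0$.*

*(a) PCIP has a deterministic polynomial-time algorithm with ratio $\max\{f,p^{3/11+\varepsilon}\}$.*

*(b) For every fixed $0<\varphi\le3/11$, the instances with $f\le p^\varphi$ have such an algorithm with ratio $p^{\theta(\varphi)+\varepsilon}$.*

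*Proof.* If $p$ is bounded by a constant, we try every way of deleting $p$ rows. We apply an $f$-approximation algorithm for CIP [5, 15] to each feasible instance so obtained, and keep the best answer. This gives the ratio $f$ in polynomial time.

(a) By decreasing $\varepsilon$, we may assume that $\varphi=3/11+\varepsilon$ is rational and at most $1/3$. Put $P=\max\{2p,\lceil f^{1/\varphi}\rceil\}$. Then $P$ is polynomial in the input length, and $f\le P^\varphi\le2\alpha$.

By (5), we can fix $\varepsilon'>0$ with $\theta(\varphi)+\varepsilon'<\varphi$. For $P$ above a suitable constant, Lemma 1 applies with $\varepsilon'$, and

$$2P^{\theta(\varphi)+\varepsilon'}+8\le P^\varphi/2\le\alpha.$$

Lemma 2 then gives the ratio $\alpha$. For smaller $P$, the number $p$ is bounded.

(b) By (5), $f\le p^\varphi\le p^{\theta(\varphi)}$. Take $P=2p$ and apply Lemma 1 with $\varepsilon/2$. For $p$ above a constant, $2(2p)^{\theta(\varphi)+\varepsilon/2}+8\le p^{\theta(\varphi)+\varepsilon}$, and Lemma 2 gives the claim. Bounded $p$ was treated above. □

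**Corollary 1.** *Fix $0<\varepsilon<1$. The instances with $p\le f^{11/3-\varepsilon}$ admit the ratio $f$. For every fixed $f$, PCIP admits the ratio $\max\{f,p^{1/4+\varepsilon}\}$.*

*Proof.* For the first claim, apply (a) with an $\varepsilon'>0$ such that $(11/3-\varepsilon)(3/11+\varepsilon')\le1$. For the second, fix a small $\varphi>0$ with $\theta(\varphi)\le1/4+\varepsilon/2$. Either $f\le p^\varphi$ and (b) applies with $\varepsilon/2$, or $p$ is bounded. □

## 3 Subalgorithm

This section proves Lemma 1. Write $\theta=\theta(\varphi)$, and fix $0<\eta\le\varepsilon/2$ such that $\theta+\eta$ is rational. Put

$$\gamma=\lceil P^{\theta+\eta}\rceil,\qquad\ell=\lceil4\log_2P\rceil,\qquad\Lambda=\ell^2,\qquad Q=P^3.$$

We take $P_0$ so large that $P^{\eta/2}\ge1024\Lambda^2$ for all $P\ge P_0$.

The subalgorithm builds its solution in pieces. Suppose that $k$ more rows have to be covered. Call $X\subseteq N$ *good* if, for some integer $1\le r\le k$, it covers at least $r$ rows and

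$$c(X)\le200\Lambda\gamma\,r/k.$$

Until the proof of Lemma 1, our task is to find a good set in an instance with

$$\gamma\le k\le m\le P,\qquad n\le P^2,\qquad1\le f\le P^\varphi,\qquad P^{-2}\le c_j\le1\quad(j\in N). \tag{8}$$

For the analysis, we assume that some set $T$ with $c(T)\le1$ covers a set $K$ of $k$ rows. The procedures do not use $T$ or $K$. Define

$$s=k/\gamma,\qquad s_0=k/P^\theta.$$

Then $1\le s\le P$ and $s_0\ge P^\eta s>2\Lambda s$.

**Rounding and prices**

A vector $x\ge0$ *supports* row $i$ if there is a *witness* $A\subseteq\{j\mid x_j\ge1\}$ such that either $A$ covers $i$ or $\sum_jq^A_{ij}\min\{1,x_j\}\ge\ell$. A witness remains valid when $x$ increases. Our procedures keep a witness for every row they support.

**Lemma 3.** *If $x$ supports every row of a nonempty set $R$, with given witnesses, then a set of cost at most $2\,c\cdot x$ that covers $R$ can be found in polynomial time.*

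*Proof.* Put each column $j$ in $X$ independently with probability $\min\{1,x_j\}$. Then $X$ contains every witness $A_i$. Consider

$$\Phi(X)=\frac{c(X)}{2\,c\cdot x}+\sum_i2\prod_{j\in X}\big(1-q^{A_i}_{ij}/2\big),$$

where the sum is over the rows of $R$ that are missed by their witnesses. If $X$ misses $i$, the term of $i$ is at least $2-q_i^{A_i}(X)$, which exceeds $1$ by (4). So any outcome with $\Phi(X)<1$ is as required.

We have $\mathbb E\,\Phi\le1/2+2m\exp(-\ell/2)<1$. The conditional expectations of $\Phi$ are explicit sums of products, so we can fix the columns one at a time while keeping the expectation below $1$. □

An *account* is a vector $x\in\mathbb R^N$ whose entries are initially $P^{-3}$. We may *charge* it with a vector $\chi$ such that $0\le\chi\le sc$ and $\chi_j=0$ whenever $x_j\ge1$. The charge replaces each $x_j$ by $x_j(1+\chi_j/(sc_j))$. The cost of the account is $c\cdot x$.

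**Lemma 4.** *An account initially costs at most $1/s$, and a charge $\chi$ raises its cost by $\chi\cdot x/s$. The sum of all charges to an account is at most $\ell sc$, coordinatewise.*

*Proof.* The first two claims follow from (8) and the update rule. Every entry stays below $2$, and $1+a\ge2^a$ for $0\le a\le1$. So the total charge in coordinate $j$ is at most $sc_j\log_2(2P^3)\le\ell sc_j$. □

The next procedure either supports many rows cheaply or finds price vectors that put little load on each column.

**Lemma 5.** *Suppose we are given a base vector $x^0\ge0$, a set $M^\circ\subseteq M$, and finitely many vectors $g^h\in[0,1]^M$ and numbers $y_h\ge0$, with $|g^h|\le k$ for all $h$ and $\sum_hy_h|g^h|\le k$. In polynomial time we can find $R\subseteq M^\circ$ with $|R|<2k$, and $\bar x\ge0$, such that $x^0+\bar x$ supports every row of $R$ and*

$$c\cdot\bar x\le4\ell|R|/s+2\Lambda\gamma.$$

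*The last term is absent if $y=0$.*

*If $|R|<k$, we also obtain a price vector $\pi^{hi}$ for row $i$, for every $h$ and every $i\in M^\circ\setminus R$. With $\pi^{hi}=0$ for the other rows, these vectors satisfy*

$$\pi^{hi}\cdot x^0\le\ell,\qquad\pi^{hi}\le\Lambda sc\qquad\text{for all }h,i, \tag{9}$$

$$\sum_ig^h_i\pi^{hi}\le\Lambda sc\quad\text{for all }h,\qquad\qquad\sum_hy_h\sum_ig^h_i\pi^{hi}\le\Lambda sc. \tag{10}$$

*Proof.* Start with $R=\emptyset$, $\bar x=0$, and a list $L_h=M^\circ$ for each $h$. We run phases until all lists are empty or $|R|\ge k$.

At the start of a phase, put $W_h=g^h(L_h)$. Open a new account for every pair $(h,i)$ with $i\in L_h$, and a new account for every $h$. If $y\ne0$, also open one global account.

Make $Q$ passes through the pairs. At an unmarked pair $(h,i)$, let $x$ be the sum of $x^0$, the account of the pair, the account of $h$, and the global account if there is one. Let $A=\{j\mid x_j\ge1\}$.

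- If $A$ witnesses that $x$ supports $i$, mark the pair for the rest of the phase.
- Otherwise $q=q_i^A$ satisfies $q\cdot x<\ell$. Charge $q/Q$ to the account of the pair, $g_i^hq/Q$ to the account of $h$, and $y_hg_i^hq/Q$ to the global account.

These charges are allowed, because they vanish on $A$ and their entries are at most $k/Q\le P^{-2}\le sc_j$. By Lemma 4, the three kinds of account end with costs at most

$$(1+\ell)/s,\qquad(1+\ell W_h)/s,\qquad(1+\ell k)/s\le2\ell\gamma.$$

After the passes, add the global account to $\bar x$. For every unmarked pair $(h,i)$, let $\pi^{hi}$ be the average of its $Q$ vectors $q$, and remove $i$ from $L_h$. Only marked pairs now remain in the lists.

Next consider the indices $h$ in turn. If $|L_h\setminus R|\ge\max\{1,W_h/2\}$, add $r=\min\{k,|L_h\setminus R|\}$ of these rows to $R$. Add the account of $h$ and the accounts of these $r$ pairs to $\bar x$. The new rows are then supported. Since $r\ge\max\{1,W_h/2\}$, the added cost is at most

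$$\frac{1+\ell W_h+r(1+\ell)}{s}\le\frac{4\ell r}{s}.$$

Stop as soon as $|R|\ge k$, at which point $|R|<2k$. If this does not happen, end the phase by removing the rows of $R$ from all lists.

A list that is nonempty after a phase has $g^h(L_h)\le|L_h|<W_h/2$. Initially $W_h\le k$, so there are at most $\ell$ phases. This proves the cost bound.

Each $\pi^{hi}$ is an average of price vectors $q$ with $q\cdot x^0<\ell$. The other inequalities in (9) and (10) follow by summing the charge bound of Lemma 4 over the phases. □

A *session* is a sequence of calls to Lemma 5 with a common base vector $x^0$ satisfying $c\cdot x^0\le80\Lambda\gamma$. In each call, $M^\circ$ consists of the rows not returned by earlier calls of that session. We require that a session either has only one call or has $y=0$ in every call. Its *exceptional set* is the union of the returned sets of rows.

**Lemma 6.** *With polynomial additional work, a session either yields a good set, or all its calls return price vectors and its exceptional set $R$ satisfies $|R\cap K|\le\Lambda s$.*

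*Proof.* Suppose the exceptional set reaches size $k$. At the first such moment it has fewer than $3k$ rows. They are supported by a vector of cost at most

$$80\Lambda\gamma+2\Lambda\gamma+12\ell\gamma\le100\Lambda\gamma,$$

and Lemma 3 gives a good set with $r=k$.

Otherwise every call returns price vectors. At the end of the session, apply Lemma 5 once more, with base vector $0$, with $M^\circ=R$ and $y=0$, and with the indicator vector of $R$ as the only $g^h$. If this call returns a nonempty set $R'$, Lemma 3 covers $R'$ at cost at most $8\ell|R'|/s$, which gives a good set. If not, every $i\in R$ receives a price vector $\pi^i$, and (10) gives

$$|R\cap K|\le\sum_{i\in R}\pi^i(T)\le\Lambda s.\qquad\square$$

Every session below is processed in this way. A procedure stops when it finds a good set, and it *fails* if it ends without one.

**Lemma 7 (thinning).** *Let $\omega\in[0,1]^M$ and $a>0$ satisfy $|\omega|\le a$. In polynomial time we find either a good set or vectors $\omega^t\in[0,1]^M$ $(t\in N)$ with $|\omega^t|\le a/k$. In the latter case, if $\omega(K)\ge s_0$, then $\omega^t(K)>\omega(K)/s_0$ for some $t$.*

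*Proof.* Run a session of one call with $x^0=0$. For each $h\in M$, let $g^h$ be the unit vector of row $h$, and let $y_h=k\omega_h/a$. Put

$$\omega_i^t=\frac{\omega_i\pi^{ii}_t}{\Lambda sc_t}.$$

By (9) and (10), $\omega^t\le\omega$ and $|\omega^t|\le a/k$. If $\omega(K)\ge s_0$, Lemma 6 gives

$$\sum_{t\in T}c_t\,\omega^t(K)\ge\frac{\omega(K)-\Lambda s}{\Lambda s}\ge\frac{\omega(K)}{2\Lambda s}>\frac{\omega(K)}{s_0}.$$

Since $c(T)\le1$, some $t\in T$ has the required property. □

**An exchange inequality**

Until the end of Lemma 11, fix $\omega\in[0,1]^M$ and a rational $D$ with

$$1\le D\le k,\qquad|\omega|\le kD. \tag{11}$$

We construct weights $v$ with small column sums, together with smaller weights $w$. Informally, each row of $K$ has one of two properties. Either columns of small $v$-weight can be dropped from its cover, or a constant amount of its $w$-weight lies on $T$.

**Lemma 8.** *In polynomial time we can find $\hat x\ge0$ with $c\cdot\hat x\le9\ell\gamma$, and $M\times N$ matrices $0\le w\le v$, such that $v_{ij}=0$ whenever $u_{ij}=0$, and*

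$$v_{ij}\le\min\{1,sc_j\},\qquad|w_i|\le1,\qquad\sum_i\omega_iv_{ij}\le Dsc_j. \tag{12}$$

*Moreover, let $i\in K$, and let $\pi$ be a price vector for row $i$ with $\pi\cdot\hat x\le1/8$ and $\pi\le\Lambda sc$. Then*

$$\pi(T\setminus Z)+\Lambda v_i(Z)+2w_i(T)\ge\tfrac12\qquad\text{for all }Z\subseteq T. \tag{13}$$

*Proof.* Open one account $x$ and make $Q$ passes through the rows. On a visit to row $i$, let $A=\{j\mid x_j\ge1\}$. For $t>0$ define

$$\nu_j(t)=\min\{1,\,sc_j,\,tu_{ij}\}\quad(j\notin A),\qquad\nu_j(t)=0\quad(j\in A).$$

The function $\nu(t)\cdot x$ is nondecreasing, tends to $0$ as $t\to0$, and at most doubles when $t$ doubles. If it reaches $4$, choose the least $t\in\{2^a\mid a\in\mathbb Z\}$ at which it is at least $4$. Then $4\le\nu(t)\cdot x\le8$. Otherwise call the visit *saturated*, and choose $t$ so large that $\nu_j(t)=\min\{1,sc_j\}$ for all $j\notin A$ with $u_{ij}>0$.

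Record $\nu=\nu(t)$ and the vector $\nu'$ given by $\nu'_j=\nu_jx_j/8$. Then charge the account with $\ell\omega_i\nu/(QD)$.

Let $v_i$ and $w_i$ be the averages of $\nu$ and $\nu'$ over the $Q$ visits to row $i$, and let $\hat x$ be the final account. Lemma 4 gives the last inequality of (12), and also

$$c\cdot\hat x\le\frac1s+\frac{8\ell|\omega|}{Ds}\le9\ell\gamma.$$

The other bounds on $v$ and $w$ hold at every visit.

Inequality (13) is linear in $v_i$ and $w_i$, so it suffices to prove it for the vectors $\nu,\nu'$ of a single visit. We may assume $\nu(Z)<1$ and $\nu'(T)<1/4$. Since $x\le\hat x$, we have $\pi(A)\le\pi\cdot x\le1/8$. Put

$$Z_1=\{j\in Z\setminus A\mid\nu_j=sc_j\},\qquad Z_2=Z\setminus(A\cup Z_1).$$

Then $\pi(Z_1)\le\Lambda\nu(Z)$. Also $\nu_j=tu_{ij}$ on $Z_2$, so $u_i(Z_2)<1/t$.

We claim that there is a set $Y\subseteq N\setminus T$ with $u_i(Y)\ge u_i(Z_2)$ and $\pi(Y)\le1/4$. In a saturated visit $u_i(Z_2)=0$, and we take $Y=\emptyset$. Otherwise

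$$\sum_{j\notin T}\nu_jx_j\ge4-8\nu'(T)\ge2.$$

The columns with $\pi_j>\nu_j/8$ contribute at most $8\,\pi\cdot x\le1$ to this sum. Since $x_j<1$ wherever $\nu_j>0$, the columns outside $T$ with $\pi_j\le\nu_j/8$ have total $\nu$-weight at least $1$. Choose a subset $Y$ of them with $1\le\nu(Y)\le2$. Then $u_i(Y)\ge1/t$ and $\pi(Y)\le1/4$, which proves the claim.

The set $(T\setminus Z_2)\cup Y$ covers row $i$, and it is contained in $(T\setminus Z)\cup A\cup Z_1\cup Y$. Hence

$$1\le\pi(T\setminus Z)+\tfrac18+\Lambda\nu(Z)+\tfrac14,$$

which implies (13). □

**The search**

Let $\deg_j=\sum_{i:\,u_{ij}>0}\omega_i$. The *main session* for $(\omega,D)$ has the base vector

$$x_j^0=8\ell\hat x_j+\frac{\deg_j}{fDsc_j}.$$

Its cost is at most $72\Lambda\gamma+\gamma$, so it is an admissible base. By (9), all price vectors of this session satisfy the hypotheses on $\pi$ in Lemma 8.

A *state* is a matrix $e$ with $0\le e\le v$. Its size is

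$$\|e\|=\sum_{i,j}\omega_ie_{ij}.$$

For $\xi\in[0,1]^N$, let $v[\xi]$ be the state with entries $v_{ij}\xi_j$. We use two operations.

**Expand$(z)$**, for $z\in[0,1]^M$ with $|z|\le k$. Make a call in the main session with $y=0$ and with $z$ as the only $g^h$. From its price vectors $\pi^i$, form

$$\xi_j=\frac{\sum_iz_i\pi_j^i}{\Lambda sc_j},\qquad\zeta_i=\max\{\xi_j\mid u_{ij}>0\},$$

where an empty maximum is $0$. Return the two states $v[\xi]$ and $(\zeta_iw_{ij})_{i,j}$.

**Shrink$(e)$**, for a state with $\|e\|>k$. Run a separate session of one call, with base vector $0$ and

$$g_i^j=\frac{\omega_ie_{ij}}{sc_j},\qquad y_j=\frac{ksc_j}{\|e\|}\qquad(j\in N).$$

By (12), $g^j\in[0,1]^M$ and $|g^j|\le D\le k$. Also $\sum_jy_j|g^j|=k$, so the call is valid. Return the states $v[\xi^t]$ for all $t\in N$, where

$$\xi_j^t=\frac{\sum_ig_i^j\pi_t^{ji}}{\Lambda sc_t}.$$

By (10), the vectors $\xi$ and $\xi^t$ lie in $[0,1]^N$. So both operations do return states.

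**Search$(\omega,D)$** first computes $\hat x$, $v$ and $w$. For each $j\in N$ it runs Expand$(z^j)$, where $z_i^j=\omega_iv_{ij}/(sc_j)$. By (12), $z^j\in[0,1]^M$ and $|z^j|\le D$. The returned states have depth $1$. The children of a state $e$ are then generated as follows, down to depth $\lfloor2/\eta\rfloor+1$.

- If $\|e\|\le k$, run Expand$(z)$ with $z_i=\omega_i\min\{1,|e_i|\}$.
- If $\|e\|>k$, run Shrink$(e)$.

All calls to Expand in this search belong to the same main session.

**Lemma 9.** *The states returned by Expand$(z)$ have size at most $fD|z|$. Those returned by Shrink$(e)$ have size at most $(D/k)\|e\|$.*

*Proof.* Since $v_{ij}\le1$ and $|w_i|\le1$, both states returned by Expand have size at most $\sum_j\xi_j\deg_j$. By (9),

$$\sum_j\xi_j\deg_j\le\frac{fD}{\Lambda}\sum_iz_i\,(\pi^i\cdot x^0)\le fD|z|.$$

For Shrink, (12) and (10) give

$$\|v[\xi^t]\|\le D\sum_jsc_j\xi_j^t=\frac{D\|e\|}{k}\sum_jy_j\xi_j^t\le\frac{D\|e\|}{k}.\qquad\square$$

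We next measure how much of the unknown solution a state contains.

**Lemma 10.** *Suppose that $\omega(K)\ge bs_0$ with $b\ge1$, and that Search$(\omega,D)$ fails. Put $\beta=bs_0/(64\Lambda)$. There are a set $K^*\subseteq K$ and a nonempty set $J\subseteq T$ such that the mass*

$$\mu(e)=\sum_{i\in K^*}\omega_i\min\{1,e_i(J)\}$$

*has the following properties.*

*(i) $\mu(v[\xi])\ge\beta\sum_{j\in J}c_j\xi_j$ for every $\xi\in[0,1]^N$.*

*(ii) Every call Expand$(z)$ in the search returns a state of mass at least $\beta z(K^*)/(16\Lambda s)$.*

*(iii) Every call Shrink$(e)$ in the search with $\mu(e)\ge s_0$ returns a state of mass at least $\beta\mu(e)/(2\Lambda s^2)$.*

*Proof.* Let $R$ be the final exceptional set of the main session. By Lemma 6, $\omega(K\setminus R)\ge bs_0/2$, and every row of $K\setminus R$ receives a price vector in every call to Expand.

Divide the rows of $K\setminus R$ with $\omega_i>0$ into the set $K_1$ where $w_i(T)<1/8$ and the set $K_2$ where $w_i(T)\ge1/8$. One of these sets has $\omega$-weight at least $bs_0/4$. We prove (i) and (ii) in each case, and then deduce (iii).

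*Case 1: $\omega(K_1)\ge bs_0/4$.* Form a network with the following arcs:

- from the source to each $i\in K_1$, with capacity $\omega_i/(8\Lambda)$;
- from each $i\in K_1$ to each $j\in T$, with capacity $\omega_iv_{ij}$;
- from each $j\in T$ to the sink, with capacity $\beta c_j$.

Take a maximum flow $F$. Let $K^*$ and $J$ be the rows and columns reachable from the source in its residual network. The arcs leaving the source have total capacity at least $2\beta$, and those entering the sink have total capacity at most $\beta$. Hence $K^*\ne\emptyset$.

Every $j\in J$ receives exactly $\beta c_j$ units of flow, all of it from $K^*$. For $i\in K^*$, the capacities give

$$\sum_{j\in J}F_{ij}\xi_j\le\omega_i\min\Big\{1,\sum_{j\in J}v_{ij}\xi_j\Big\}.$$

Summing over $K^*$ proves (i).

All arcs from $K^*$ to $T\setminus J$ are saturated. Thus $v_i(T\setminus J)\le1/(8\Lambda)$ for $i\in K^*$. Applying (13) with $Z=T\setminus J$ gives

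$$\pi^i(J)\ge\tfrac12-\tfrac18-\tfrac14=\tfrac18$$

for every $i\in K^*$ and every call to Expand. In particular $J\ne\emptyset$. The vector $\xi$ formed by Expand$(z)$ therefore satisfies $\sum_{j\in J}c_j\xi_j\ge z(K^*)/(8\Lambda s)$. By (i), the first returned state satisfies (ii).

*Case 2: $\omega(K_2)\ge bs_0/4$.* Among all triples $K^*\subseteq K_2$, $J\subseteq T$, $T^*\subseteq T$ such that $T^*$ covers $K^*$, choose one that maximizes

$$\sum_{i\in K^*}\omega_i\Big(w_i(J)-\frac1{16}\Big)-\beta\big(c(J)+c(T^*)\big).$$

The triple $(K_2,T,T)$ has value at least $bs_0/64-2\beta>0$. Hence $J\ne\emptyset$. Deleting one row from $K^*$ or one column from $J$ cannot increase the value, so

$$w_i(J)\ge\frac1{16}\quad(i\in K^*),\qquad\sum_{i\in K^*}\omega_iw_{ij}\ge\beta c_j\quad(j\in J). \tag{14}$$

Since $w\le v$ and $|w_i|\le1$, we have $\min\{1,\sum_{j\in J}v_{ij}\xi_j\}\ge\sum_{j\in J}w_{ij}\xi_j$. With (14), this proves (i).

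For $Z\subseteq T^*$, let $\Gamma(Z)$ be the set of rows of $K^*$ that have a positive coefficient in some column of $Z$. Deleting $Z$ from $T^*$ and $\Gamma(Z)$ from $K^*$ gives another admissible triple. Since $w_i(J)\le1$, maximality implies $\omega(\Gamma(Z))\ge\beta c(Z)$.

Now consider a call Expand$(z)$. Apply the last inequality to $Z=\{j\in T^*\mid\xi_j>t\}$ and integrate over $t\in[0,1]$. Since $\pi^i(T^*)\ge1$ for $i\in K^*$, we get

$$\sum_{i\in K^*}\omega_i\zeta_i\ge\beta\sum_{j\in T^*}c_j\xi_j\ge\frac{\beta z(K^*)}{\Lambda s}.$$

By (14), the mass of the second returned state is at least $1/16$ of the left side. This proves (ii).

*Proof of (iii).* Let $R'$ be the exceptional set of the session run by Shrink$(e)$. By (i) and Lemma 6,

$$
\begin{aligned}
\sum_{t\in T}c_t\,\mu(v[\xi^t])
&\ge\frac{\beta}{\Lambda s^2}\sum_{j\in J}\sum_i\omega_ie_{ij}\,\pi^{ji}(T)\\
&\ge\frac{\beta}{\Lambda s^2}\sum_{i\in K^*\setminus R'}\omega_i\min\{1,e_i(J)\}\\
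&\ge\frac{\beta}{\Lambda s^2}\big(\mu(e)-\Lambda s\big).
\end{aligned}
$$

Since $\mu(e)\ge s_0>2\Lambda s$ and $c(T)\le1$, some $t\in T$ gives the required state. □

**Lemma 11.** *Define $\tau>0$ by $s_0=(P^\varphi k)^\tau$. If $\omega(K)\ge bs_0$ for some $b\ge(P^\varphi D)^\tau$, then Search$(\omega,D)$ finds a good set.*

*Proof.* Suppose that it fails, and take $\mu$ from Lemma 10. Put $G=P^{\eta/2}$. Since $s_0\ge P^\eta s$ and $G\ge1024\Lambda^2$,

$$\frac{\beta}{16\Lambda s}\ge Gb. \tag{15}$$

Let $a(e)=\max\{1,\|e\|/D\}$. We show that at every depth $t$ the search contains a state $e$ with

$$\mu(e)\ge G^t\,b\,a(e)^\tau. \tag{16}$$

For $t=1$, take $j\in J$. Property (i), applied to the unit vector of $j$, gives $z^j(K^*)\ge\beta/s\ge b$. By (ii), (15) and Lemma 9, Expand$(z^j)$ returns a state $e$ with $\mu(e)\ge Gb^2$ and $a(e)\le P^\varphi D$. This state satisfies (16).

Suppose that $e$ satisfies (16) and $\|e\|\le k$. The vector passed to Expand has $|z|\le\|e\|$ and $z(K^*)\ge\mu(e)$. So some child $e'$ satisfies

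$$a(e')\le P^\varphi D\,a(e),\qquad\mu(e')\ge Gb\,\mu(e)\ge G(P^\varphi D)^\tau\mu(e).$$

Suppose instead that $\|e\|>k$. Then $a(e)>k/D$, and (16) gives $\mu(e)\ge b(k/D)^\tau\ge s_0$. By (iii), (15) and Lemma 9, some child $e'$ satisfies

$$a(e')\le\frac Dk\,a(e),\qquad\mu(e')\ge\frac{Gb}{s_0}\,\mu(e)\ge G\Big(\frac Dk\Big)^\tau\mu(e).$$

In both cases $e'$ satisfies (16) at depth $t+1$.

At depth $t=\lfloor2/\eta\rfloor+1$ we obtain $\mu(e)\ge G^t>P$. This is impossible, because $\mu(e)\le m\le P$. □

We can now state the subalgorithm.

**The subalgorithm**

**Input:** An integer $P\ge P_0$ and a feasible instance with $m\le P$ and $f\le P^\varphi$.

**Step 0:** Delete the columns that have no positive coefficient. If the columns of cost zero form a feasible set, output it. Otherwise run Steps 1–3 on a fresh copy of the instance for every $C=2^tc_j$ with $c_j>0$ and $t\in\{0,\dots,\lceil\log_2n\rceil\}$. Output the cheapest recorded solution, measured in the input costs.

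**Step 1:** Divide the costs by $C$. Delete the columns of cost greater than $1$, and choose all columns of cost less than $P^{-2}$.

**Step 2:** Pass to the residual instance, and let $k$ be its number of rows minus $p$. If $k\le0$, record the chosen columns and end this run. If the residual instance is infeasible, abandon the run. If $k<\gamma$, apply the 2-approximation algorithm for minimum knapsack [4] to each row that can be covered, choose the cheapest of these covers, and repeat Step 2. Otherwise go to Step 3.

**Step 3:** Look for a good set as follows.

- (a) Starting from the all-ones vector with $a=P$, apply Lemma 7 recursively to depth three. The vectors at depth $t$ have the bound $a=P/k^t$.
- (b) If $P/k\le k$, run Search$(\mathbf 1,P/k)$.
- (c) If $1\le P/k^2\le k$, run Search$(\omega,P/k^2)$ for every vector $\omega$ at depth one in (a).

If a good set is found, choose its columns and return to Step 2. Otherwise abandon the run.

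After Step 0 we have $n\le mf\le P^2$. So (8) holds whenever Step 3 is reached, and (11) holds in every call to Search.

**Lemma 12.** *If a set of cost at most $1$ covers $k$ rows of the residual instance, then Step 3 finds a good set.*

*Proof.* Suppose that it fails. Write $k=P^\kappa$. Then $1/4<\theta<\kappa\le1$, and

$$s_0=P^{\kappa-\theta},\qquad\tau=\frac{\kappa-\theta}{\kappa+\varphi}.$$

Let $t\in\{1,2,3\}$ and suppose $k\ge s_0^t$. Repeated use of Lemma 7 gives a vector $\omega$ at depth $t$ with

$$k/s_0^t<\omega(K)\le|\omega|\le P/k^t.$$

Comparing exponents, we see that

$$(t-1)\kappa\le t\theta\quad\Longrightarrow\quad\kappa<1-t\theta.$$

For $t=3$ the conclusion is false, so $\kappa>3\theta/2>1/3$. For $t=2$ we find that $\kappa>2\theta$ or $\kappa<1-2\theta$.

*Case 1: $\kappa>2\theta$.* Then $\kappa>1/2$, so the search in (b) is run, with $D=P^{1-\kappa}$. Take $b=k/s_0=P^\theta$. The condition $b\ge(P^\varphi D)^\tau$ is equivalent to

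$$\theta(1+2\varphi)\ge\kappa(1+\varphi-\kappa).$$

This holds because, by $\varphi\le1/3$ and (5),

$$\kappa(1+\varphi-\kappa)\le\frac{(1+\varphi)^2}{4}\le(1+2\varphi)\Big(\frac14+\frac{\varphi}{20}\Big)\le(1+2\varphi)\theta.$$

*Case 2: $1/3<\kappa<1-2\theta$.* Then $\kappa<1/2$, so the searches in (c) are run, with $D=P^{1-2\kappa}$. One of the vectors used there has $\omega(K)\ge k/s_0$. Take $b=k/s_0^2=P^{2\theta-\kappa}$. The condition $b\ge(P^\varphi D)^\tau$ is now equivalent to

$$\theta(1+3\varphi)\ge\kappa(1+2\varphi-\kappa).$$

The right side is increasing for $\kappa\le1/2$. At $\kappa=1-2\theta$ the two sides are equal, because $\Psi(\theta)=0$. So the condition holds.

In either case, Lemma 11 contradicts the assumed failure. □

*Proof of Lemma 1.* Step 0 deals with the case $OPT=0$. Otherwise $c_j\le OPT\le nc_j$ for the most expensive column $j$ of an optimal solution. So one run has $OPT\le C\le2\,OPT$. Consider that run, with its scaled costs.

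No column of the optimal solution is deleted in Step 1. At every stage, its unchosen columns cost at most $1$ and cover at least $k$ residual rows. If $k<\gamma$, Step 2 covers a row at cost at most $2$, and this is a good set with $r=1$. If $k\ge\gamma$, Lemma 12 supplies a good set. Hence the run records a feasible solution.

The columns chosen in Step 1 cost at most $1$ in total. A good set reduces $k$ by at least $r$, and

$$\frac rk\le\frac1k+\frac1{k-1}+\dots+\frac1{k-r+1}.$$

In the input costs, the solution therefore costs at most

$$2\big(1+200\Lambda\gamma(1+\ln P)\big)\,OPT.$$

This is at most $P^{\theta+\varepsilon}\,OPT$ when $P_0$ is large enough.

There are polynomially many runs, each with at most $P$ iterations. Each iteration makes $P^{O(1+1/\eta)}$ calls to the procedures above.

It remains to check the lengths of the numbers. Within a call, an account is updated polynomially many times, by factors whose length is polynomial in the input of that call. In Lemma 8 this holds because, in an unsaturated visit, $t$ is a power of two between $4/|u_i|$ and $2/\min\{u_{ij}\mid u_{ij}>0\}$. Numerical outputs are passed on through only a bounded number of levels, since the other dependencies between calls are through sets of rows or columns. Thus all numbers have polynomial length, and the running time is polynomial. □

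## 4 Conclusion

For every fixed $\varepsilon>0$, PCIP can be approximated deterministically within $\max\{f,p^{3/11+\varepsilon}\}$, and within $\max\{f,p^{1/4+\varepsilon}\}$ when $f$ is fixed. The degree of the polynomial running time grows as $\varepsilon$ decreases, whereas the algorithm of [15] takes $O(mn^3)$ time.

Under the conjecture of [6], the infimum of the exponents $a$ for which the ratio $\max\{f,p^a\}$ is attainable lies between $1/4$ and $3/11$. We leave its exact value open. The reduction in Lemma 2 works with any subalgorithm, so further progress only requires better algorithms for instances with at most $2p$ rows.
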